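\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand*{\RR}{\mathbb{R}}
\newcommand*{\calX}{\mathcal{X}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title[Extremal suprema]{Extremal suprema for sampling without replacement and Hoeffding statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
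We find the exact worst-case upper tail exponent for suprema of bounded empirical processes under sampling without replacement, given the expected supremum $v$ of the sum of squares. The sampling fraction $\alpha$ is fixed, and the deviation and $v$ tend to infinity proportionally. If $v$ is computed with replacement, as in Polaczyk's inequality, then suprema have the same exponent as single sums if and only if $\alpha\le e^{-\alpha}$. We also construct suprema of Hoeffding statistics with variance $(3+2\sqrt2+o(1))v$. A Bernstein inequality shows that this factor is optimal among suprema whose second moment is $o(nv)$, where $n$ is the size of the matrices.
\end{abstract}
\maketitle

\section{Preliminaries}
Polaczyk~\cite{Pol} proved a Bennett-type bound for suprema of sums sampled without replacement and a Bernstein-type bound for suprema of Hoeffding statistics. As in Talagrand's inequality for independent samples~\cite{Tal,Mas}, the role of the variance is played by the expected supremum of the sum of squares. We ask how far bounds in terms of this parameter can be improved.

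A natural guess is that single sums are the only obstruction. It fails in both models. For sampling without replacement we compute the optimal exponent at every sampling fraction, and we find the threshold above which suprema lose the finite population correction. For Hoeffding statistics we show that taking a supremum can multiply the variance factor by $3+2\sqrt2$. The matching upper bound requires the supremum to be small compared with its Cauchy--Schwarz bound. Without this restriction we only show that the optimal factor lies between $3+2\sqrt2$ and $8$.

\subsection{Organization of this paper}
Section~\ref{sec:sampling} treats sampling without replacement and Section~\ref{sec:hoeffding} treats suprema of Hoeffding statistics. Each relies on one proposition whose proof is given in Section~\ref{sec:proofs}. Two elementary lemmas are proved in the Appendix.

\subsection{Basic notation}
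Let $\sigma$ be a uniform random element of the group $S_n$ of permutations of $[n]=\{1,\dots,n\}$. For $f\colon S_n\to\RR$ we write $f_{ij}(\sigma)=f(\sigma\circ\tau_{ij})$, where $\tau_{ij}$ transposes $i$ and $j$. Sums $\sum_{ij}$ run over all ordered pairs. The all-ones vector is $\one$. We put
\[
 h(u)=(1+u)\log(1+u)-u,\qquad
 d(s\|p)=s\log\frac sp+(1-s)\log\frac{1-s}{1-p}=\int_p^s\frac{s-y}{y(1-y)}\,dy .
\]
For positive $F$ let $\Ent F=\EE F\log F-\EE F\log\EE F$. The Herbst argument refers to integrating the identity
\begin{equation}\label{eq:herbst}
 \frac{\Ent e^{\lambda X}}{\EE e^{\lambda X}}=\lambda^2\frac{d}{d\lambda}\Bigl(\frac{\log\EE e^{\lambda X}}{\lambda}\Bigr),
\end{equation}
in which the expression in brackets tends to $\EE X$ as $\lambda\to0$. Index sets of suprema are nonempty and bounded. We pass to their closures, so that all suprema are attained.

\section{Sampling without replacement -- the optimal exponent for suprema}\label{sec:sampling}
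Let $I_1,\dots,I_n$ be drawn from $[n]$ without replacement and $J_1,J_2,\dots$ with replacement. For $0<m<n$ and $\calX\subset[-1,1]^n$ set
\[
 Z=\sup_{x\in\calX}\sum_{k=1}^m x_{I_k},\qquad
 \Sigma^2=\sup_{x\in\calX}\sum_{k=1}^m x_{I_k}^2,\qquad
 \widetilde\Sigma^2=\sup_{x\in\calX}\sum_{k=1}^m x_{J_k}^2 .
\]
Hoeffding's comparison~\cite{Hoe63} gives $\EE\Sigma^2\le\EE\widetilde\Sigma^2$, cf.~\cite[Lemma 2.1]{Pol}. By \cite[Theorem 2.2 and Proposition 2.5]{Pol}, the probability $\PP(Z\ge\EE Z+t)$ is at most each of
\begin{equation}\label{eq:pol}
 2\exp\Bigl(-\frac t{36}\log\Bigl(1+\frac t{46\EE\widetilde\Sigma^2}\Bigr)\Bigr),
 \qquad
 \exp\Bigl(-\min\Bigl(\frac t{32},\frac{t^2}{128\EE\Sigma^2}\Bigr)\Bigr).
\end{equation}

Fix a rational $\alpha\in(0,1)$, put $p=\min(\alpha,1-\alpha)$, and let $\Pi$ be a Poisson variable with mean $\alpha$. We consider three settings. Each consists of a constraint involving a number $v>0$ and a function $T$ on $(0,1]$:
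\[
\begin{array}{lll}
 \text{(A)}\quad & \EE\widetilde\Sigma^2\le v, & T(s)=\sum_{k\ge1}\min\bigl(s,\PP(\Pi\ge k)\bigr);\\[3pt]
 \text{(B)} & \EE\Sigma^2\le v, & T(s)=\min(s,\alpha);\\[3pt]
 \text{(C)} & \EE\Sigma^2\le v\text{ and $\calX$ is a single vector},\qquad & T(s)=\alpha .
\end{array}
\]
The first two correspond to~\eqref{eq:pol}, and the third is the benchmark of a single sum. We call $(n,m,\calX)$ \emph{$v$-admissible} if $m=\alpha n$ and the constraint holds. Let $P(v,t)$ be the supremum of $\PP(Z\ge\EE Z+t)$ over all $v$-admissible triples. Set $\Phi(0)=0$ and
\begin{equation}\label{eq:Phi}
 \Phi(u)=u^2\inf\Bigl\{\frac{T(s)\,d(s\|p)}{(s-p)^2}\colon\ p<s\le1,\ \ s-p\le uT(s)\Bigr\},\qquad u>0 .
\end{equation}
Finally, let $\Lambda$ be the greatest convex minorant of $\Phi$ on $[0,\infty)$. A subscript indicates the setting when needed.

The main result of this section says that $\Lambda$ is the optimal exponent.

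\begin{theorem}\label{T:sampling}
In each of the settings {\rm(A), (B), (C)} and for every rational $\alpha\in(0,1)$,
\begin{equation}\label{eq:limit}
 \forall\;u>0\qquad \lim_{v\to\infty}\frac1v\log P(v,uv)=-\Lambda(u).
\end{equation}
Moreover,
\begin{equation}\label{eq:upper}
 \forall\;v,t>0\qquad
 P(v,t)\le\exp\Bigl(-\Bigl(1-\frac3{\sqrt t}-\frac{4\sqrt v}{t}\Bigr)\,v\,\Lambda\Bigl(\frac tv\Bigr)\Bigr).
\end{equation}
\end{theorem}

The next lemma, proved in Appendix~\ref{app:shape}, describes the exponent. Let $\Omega=0.567\ldots$ be the solution of $\Omega=e^{-\Omega}$.

\begin{lemma}\label{L:shape}
\leavevmode
\begin{enumerate}
\item[(i)] If $\alpha=1/2$, then $\Lambda_{\rm C}(u)=u^2$. Otherwise
\[
 \Lambda_{\rm C}(u)=
 \begin{cases}
  \frac1\alpha\, d(p+\alpha u\|p)&\text{if }\alpha u\le1-2p,\\[2pt]
  \frac{\alpha u^2}{1-2p}\log\frac{1-p}p&\text{if }\alpha u\ge1-2p.
 \end{cases}
\]
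\item[(ii)] The functions $\Lambda_{\rm A}$ and $\Lambda_{\rm C}$ coincide if and only if $\alpha\le\Omega$. The functions $\Lambda_{\rm B}$ and $\Lambda_{\rm C}$ coincide if and only if $\alpha\le1/2$. For $\alpha\ge1/2$ we have $\Lambda_{\rm B}(u)=u^2/(2\alpha)$ for all $u$.
\item[(iii)] As $u\to0$, $\Lambda(u)\sim u^2/(2c)$, where $c=\alpha(1-\alpha)/T(p)$. In particular,
\[
 c_{\rm C}=1-\alpha,\qquad c_{\rm B}=\max(\alpha,1-\alpha),\qquad
 c_{\rm A}\sim\frac{\log\log\frac1{1-\alpha}}{\log\frac1{1-\alpha}}\quad\text{as }\alpha\to1 .
\]
\item[(iv)] In each setting $\Lambda\ge h$, and $\Lambda\to h$ pointwise as $\alpha\to0$.
\end{enumerate}
\end{lemma}

\begin{remark}
By~\eqref{eq:limit}, any bound of the form $C\exp(-vF(t/v))$ that is valid at a given sampling fraction must have $F\le\Lambda$. Conversely, \eqref{eq:upper} attains $\Lambda$ up to a factor which tends to $1$ when $t\gg1+\sqrt v$, uniformly in $n$ and $m$. In this range both exponents in~\eqref{eq:pol} can thus be replaced by $(1-o(1))vh(t/v)$, and $h$ is the best choice that does not depend on $\alpha$.

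For single sums one can also gain the finite population correction $1-\alpha$ in the variance, cf.~\cite{Ser,BM}. Suprema keep this correction exactly up to $\alpha=\Omega$ in the first bound of~\eqref{eq:pol}, and up to $\alpha=1/2$ in the second. As $\alpha\to1$, only a logarithmic gain remains in the first bound and none in the second. In particular, neither bound survives the multiplication of its variance parameter by $1-\alpha$, whatever the absolute constants.

Other bounds for suprema under sampling without replacement or random permutations are due to Tolstikhin--Blanchard--Kloft~\cite{TBK}, Maillard--Saumard~\cite{MS} and Yang~\cite{Yang}. As far as we know, they do not come with matching lower bounds on the exponent. The sharp inequalities of Bousquet~\cite{Bou} and Klein--Rio~\cite{KR} concern independent samples and a different variance parameter.
\end{remark}

The upper bound is reduced to independent selectors. Let $\xi=(\xi_1,\dots,\xi_n)$ have independent Bernoulli coordinates with mean $\alpha$, and let $N=m(n-m)/n$. The following lemma is proved in Appendix~\ref{app:selectors}.

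\begin{lemma}\label{L:selectors}
Let $(n,m,\calX)$ be $v$-admissible. There is $\gamma\in[1-\frac1{2\sqrt N},1]$ such that the variable $Y=\sup_{x\in\calX}\langle x,\xi-(1-\gamma)\alpha\one\rangle$ satisfies
\[
 \EE Y\le\gamma\EE Z+2\sqrt v\qquad\text{and}\qquad \forall\;\lambda\ge0\quad \EE e^{\lambda\gamma Z}\le\EE e^{\lambda Y}.
\]
\end{lemma}

The main step is the next estimate, which we prove in Section~\ref{sec:proofs}.

\begin{proposition}\label{P:selectors}
Let $(n,m,\calX)$ be $v$-admissible, $z\in\RR^n$ and $Y=\sup_{x\in\calX}\langle x,\xi-z\rangle$. If $\lambda,b\ge0$ satisfy $\lambda u-b\le\Lambda(u)$ for all $u\ge0$, then
\[
 \log\EE e^{\lambda(Y-\EE Y)}\le b\Bigl(1+\frac1{2\sqrt m}\Bigr)v .
\]
\end{proposition}

The extremal classes below consist of indicators of subsets of prescribed size. Similar classes serve a different purpose in \cite[Appendix D]{Pol}. For $\alpha>1/2$ we take the indicators with a negative sign, so that the maximizing vector puts as much of its support as possible outside the sample.

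\begin{proof}[Proof of Theorem~\ref{T:sampling}]
\emph{The lower bound in~\eqref{eq:limit}.}
Fix $u,\varepsilon>0$. The function $\Lambda$ is finite and convex, so $\Lambda(u')<\Lambda(u)+\varepsilon$ for some $u'>u$. Hence there is a finite convex combination $u'=\sum_j\theta_ju_j$ with $\sum_j\theta_j\Phi(u_j)<\Lambda(u)+\varepsilon$. Discard the terms with $\theta_ju_j=0$. Let $s_j$ nearly attain the infimum in~\eqref{eq:Phi} for $u_j$, and put
\[
 g_j=\frac{s_j-p}{u_jT(s_j)}\in(0,1],\qquad \ell_j=\frac{\theta_j}{g_j^2T(s_j)} .
\]
After decreasing the $\ell_j$ slightly, we have
\begin{equation}\label{eq:blocks}
 \sum_j\ell_jg_j^2T(s_j)<1,\qquad
 \sum_j\ell_jg_j(s_j-p)>u,\qquad
 \sum_j\ell_j\,d(s_j\|p)<\Lambda(u)+\varepsilon .
\end{equation}
For large $v$ let $L_j=\lfloor\ell_jv\rfloor$ and $k_j=\lceil s_jL_j\rceil$. Take $n$ much larger than $v$, with $m=\alpha n$ an integer, and choose disjoint sets $D_j\subset[n]$ of sizes $L_j$. Let $\epsilon=1$ if $\alpha\le1/2$ and $\epsilon=-1$ otherwise. In settings (A) and (B) set
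\[
 \calX=\Bigl\{\epsilon\sum_jg_j\one_{U_j}\colon\ U_j\subset D_j,\ |U_j|=k_j\Bigr\}.
\]
In setting (C) take the single vector $\epsilon\sum_jg_j\one_{D_j}$.

We first check admissibility. In setting (C), $\EE\Sigma^2=\alpha\sum_jL_jg_j^2<v$. In the other settings let $M_i$ be the multiplicity of $i$ among $J_1,\dots,J_m$ for (A), and among $I_1,\dots,I_m$ for (B). By Jensen's inequality,
\[
 \EE\max_{U_j}\sum_{i\in U_j}M_i
 =\sum_{k\ge1}\EE\min\bigl(k_j,|\{i\in D_j\colon M_i\ge k\}|\bigr)
 \le L_j\sum_{k\ge1}\min\Bigl(\frac{k_j}{L_j},\PP(M_1\ge k)\Bigr).
\]
In setting (B) the right-hand side equals $L_jT(k_j/L_j)$. In setting (A) it tends to this value as $n\to\infty$, because $M_1\to\Pi$ in law and $\PP(M_1\ge k)\le1/k!$. Multiply by $g_j^2$ and sum over $j$. By~\eqref{eq:blocks} and the continuity of $T$, the triple is $v$-admissible if $v$ is large and $n$ is large in terms of $v$.

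Let $X_j$ be the number of sampled elements of $D_j$ if $\epsilon=1$, and the number of unsampled ones if $\epsilon=-1$. Then $\EE X_j=pL_j$. Up to an additive constant, $Z$ equals $\sum_jg_j\min(k_j,X_j)$ in settings (A) and (B), and $\sum_jg_jX_j$ in setting (C). On the event that $X_j=k_j$ for all $j$ we therefore have, for large $v$,
\[
 Z-\EE Z\ge\sum_jg_j(k_j-pL_j)\ge uv .
\]
As $n\to\infty$, the $X_j$ converge jointly to independent binomial variables with parameters $(L_j,p)$. Thus
\[
 P(v,uv)\ge\prod_j\binom{L_j}{k_j}p^{k_j}(1-p)^{L_j-k_j}
 \ge\prod_j\frac{\exp\bigl(-L_j\,d(k_j/L_j\|p)\bigr)}{L_j+1}.
\]
By~\eqref{eq:blocks}, $\liminf_{v\to\infty} v^{-1}\log P(v,uv)\ge-\Lambda(u)-\varepsilon$.

\emph{The upper bound.}
It remains to prove~\eqref{eq:upper}. The function $\Phi(u)/u^2$ is nonincreasing. Hence, for $\theta\in(0,1]$, the function $\theta^2\Lambda(\cdot/\theta)$ is a convex minorant of $\Phi$, which gives
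\begin{equation}\label{eq:scaling}
 \Lambda(\theta u)\ge\theta^2\Lambda(u).
\end{equation}
Two samples differ in at most $\min(m,n-m)\le2N$ elements, so we may assume $t\le4N$. We may also assume $3/\sqrt t+4\sqrt v/t<1$. With $\gamma$ from Lemma~\ref{L:selectors}, put
\[
 \theta=\gamma-\frac{2\sqrt v}t\in(0,1],\qquad v'=\Bigl(1+\frac1{2\sqrt m}\Bigr)v .
\]
Let $u\mapsto\lambda u-b$ be a supporting line of $\Lambda$ at $\theta t/v'$. Since $\Lambda\ge0=\Lambda(0)$, we have $\lambda,b\ge0$. Markov's inequality, Lemma~\ref{L:selectors}, Proposition~\ref{P:selectors} and~\eqref{eq:scaling} yield
\[
 \log\PP(Z\ge\EE Z+t)\le-\lambda\gamma t+2\lambda\sqrt v+bv'
 =-v'\Lambda\Bigl(\frac{\theta t}{v'}\Bigr)
 \le-\frac{\theta^2v}{v'}\,v\Lambda\Bigl(\frac tv\Bigr).
\]
Finally, using $m\ge N\ge t/4$,
\[
 \frac{\theta^2v}{v'}\ge1-2(1-\theta)-\frac1{2\sqrt m}
 \ge1-\frac3{2\sqrt N}-\frac{4\sqrt v}t\ge1-\frac3{\sqrt t}-\frac{4\sqrt v}t.\qedhere
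\]
\end{proof}

\begin{remark}
The limit~\eqref{eq:limit} is unchanged if one requires $\sum_ix_i=0$ for all $x\in\calX$. Indeed, the vectors in our construction have entries of one sign and a common mean $\bar x$, which is $O(1/n)$ for fixed $v$. Centering keeps them in $[-1,1]^n$ and shifts $Z$ by a constant. It changes $\Sigma$ and $\widetilde\Sigma$ by at most $\sqrt m\,|\bar x|$, which tends to $0$ as $n\to\infty$.
\end{remark}

\section{The variance factor for suprema of Hoeffding statistics}\label{sec:hoeffding}
For $R\subset[-1,1]^{n\times n}$ let
\[
 S=\sup_{r\in R}\sum_{k=1}^nr_{k\sigma_k},\qquad
 \Sigma_R^2=\sup_{r\in R}\sum_{k=1}^nr_{k\sigma_k}^2,\qquad v=\EE\Sigma_R^2 .
\]
According to \cite[Proposition 4.1]{Pol}, the bound
\begin{equation}\label{eq:polS}
 \forall\;t>0\qquad \PP(S\ge\EE S+t)\le\exp\Bigl(-\min\Bigl(\frac tC,\frac{t^2}{2cv}\Bigr)\Bigr)
\end{equation}
holds with $C=32$ and the variance factor $c=64$. For a single matrix, Hoeffding's variance formula~\cite{Hoe51} gives $\Var S\le\frac n{n-1}v$. For the matrices which describe sampling without replacement, Lemma~\ref{L:shape} gives the factor $c_{\rm B}\le1$. General families behave differently. Let
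\[
 \kappa=(1+\sqrt2)^2=3+2\sqrt2=5.828\ldots
\]

\begin{theorem}\label{T:example}
Let $v\ge1$ be an integer and $0<t<\sqrt\kappa\,v$. For every sufficiently large $n$ there is a family $R\subset[-1,1]^{n\times n}$ such that $\Sigma_R^2=v$ and $|S|\le\sqrt2\,v$ for every permutation, and
\[
 \PP(S\ge\EE S+t)\ge\frac1{3\sqrt v}\exp\Bigl(-\frac{t^2}{2(\kappa v-\sqrt\kappa\,t)}\Bigr).
\]
For $t=v^{2/3}$ these families satisfy $\lim_{v\to\infty}\lim_{n\to\infty}\Var(S)/v=\kappa$.
\end{theorem}

The same constant appears in the upper bound.

\begin{theorem}\label{T:bernstein}
Let $R\subset[-1,1]^{n\times n}$ and
\[
 w=\Bigl(\sqrt{v+\tfrac1n\EE S^2}+\sqrt{2v}\Bigr)^2 .
\]
Then $\Var S\le w\le8v$ and
\[
 \forall\;t>0\qquad\PP(S\ge\EE S+t)\le\exp\Bigl(-\frac{t^2}{2(w+35t)}\Bigr).
\]
\end{theorem}

\begin{remark}
For $\varepsilon\in(0,1]$ let $c_*(\varepsilon)$ be the infimum of those $c$ for which~\eqref{eq:polS} holds, with some $C$, for all $n$ and all families with $\EE S^2\le\varepsilon nv$. Then
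\[
 (1+\sqrt2)^2\le c_*(\varepsilon)\le(\sqrt{1+\varepsilon}+\sqrt2)^2 .
\]
The right inequality follows from Theorem~\ref{T:bernstein}. For the left one, take $t=uv$ in Theorem~\ref{T:example} and let $v\to\infty$ and then $u\to0$. Hence $c_*(\varepsilon)\to3+2\sqrt2$ as $\varepsilon\to0$. The case $\varepsilon=1$ covers all families, since $S^2\le n\Sigma_R^2$. There we obtain $3+2\sqrt2\le c_*(1)\le8$, and we do not determine the exact value.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{T:example}]
Let $\mu=v-t/\sqrt\kappa>0$ and $a=\lfloor\sqrt{\mu n}\rfloor$, so that $v\le a\le n$ for large $n$. Let $R$ consist of the matrices
\[
 r^{U,V}_{ij}=
 \begin{cases}
  1&\text{if }i\in U\text{ and }j\in V,\\
  -1/\sqrt2&\text{if exactly one of }i\in U,\ j\in V\text{ holds},\\
  0&\text{otherwise},
 \end{cases}
 \qquad U,V\subset[a],\quad|U|=|V|=v .
\]
If $k=|\sigma(U)\cap V|$, then $\sigma$ selects $k$ entries equal to $1$ and $2(v-k)$ entries equal to $-1/\sqrt2$. Their squares sum to $v$ regardless of $k$, while the entries themselves sum to $\sqrt\kappa\,k-\sqrt2\,v$. Maximizing over $U$ and $V$ gives
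\[
 \Sigma_R^2=v,\qquad S=\sqrt\kappa\min(v,X)-\sqrt2\,v,\qquad\text{where }X=|\sigma([a])\cap[a]| .
\]
Since $\EE X=a^2/n\le\mu$, the event $X=v$ implies $S-\EE S\ge\sqrt\kappa(v-\mu)=t$. As $n\to\infty$, the hypergeometric variable $X$ converges in law to a Poisson variable $X_\infty$ with mean $\mu$. Let $y=1-\mu/v=t/(\sqrt\kappa\,v)$. Using $v!\le e\sqrt v(v/e)^v$,
\[
 \PP(X_\infty=v)\ge\frac1{e\sqrt v}\,e^{v(y+\log(1-y))}
 \ge\frac1{e\sqrt v}\exp\Bigl(-\frac{vy^2}{2(1-y)}\Bigr).
\]
As $e<3$, the tail bound follows for large $n$.

Since $\min(v,X)$ is bounded, $\Var S\to\kappa\Var\min(v,X_\infty)$ as $n\to\infty$. If $t=v^{2/3}$, then $\Var X_\infty=\mu\sim v$ and
\[
 \EE(X_\infty-v)_+^2\le\frac{\EE(X_\infty-\mu)^4}{(v-\mu)^2}=O(v^{2/3}).
\]
Hence $\Var\min(v,X_\infty)\sim v$.
\end{proof}

The modified log-Sobolev inequality of Gao--Quastel~\cite{GQ} and Bobkov--Tetali~\cite{BT}, on which~\cite{Pol} relies, loses a constant factor. We use instead the following inequality for functions with small increments, proved in Section~\ref{sec:proofs}. It is of the type introduced by Bobkov and Ledoux~\cite{BL}. As $\varepsilon\to0$, it recovers the exact spectral gap of random transpositions~\cite{DS}.

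\begin{proposition}\label{P:entropy}
If $g\colon S_n\to\RR$ satisfies $|g-g_{ij}|\le\varepsilon$ for all $i,j$, then
\[
 \Ent e^g\le\frac{e^{3\varepsilon}}{4n}\,\EE\Bigl[e^g\sum_{ij}(g-g_{ij})_+^2\Bigr].
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{T:bernstein}]
We decouple the random variance by the variational formula for entropy, as in~\cite{Mas,Pol}. Write $Q=\Sigma_R^2$ and $\Gamma=\frac1{2n}\sum_{ij}(S-S_{ij})_+^2$. Since $S^2\le nQ$, we have $w\le8v$. If $r$ attains the supremum defining $S$, then
\[
 S-S_{ij}\le(r_{i\sigma_i}+r_{j\sigma_j})-(r_{i\sigma_j}+r_{j\sigma_i}).
\]
The squares of the first bracket sum to at most $2nQ+2S^2$. The squares of the second sum to at most $4\sum_{ij}r_{ij}^2\le4nv$, a bound which holds for every matrix in $R$. By the triangle inequality,
\begin{equation}\label{eq:Gamma}
 \Gamma\le\Bigl(\sqrt{Q+S^2/n}+\sqrt{2v}\Bigr)^2\le4Q+4v .
\end{equation}

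From now on $0<\lambda\le1/20$. We have $|Q-Q_{ij}|\le2$. If $r$ attains the supremum defining $Q$, then $\sum_{ij}(Q-Q_{ij})_+^2\le\sum_{ij}(r_{i\sigma_i}^2+r_{j\sigma_j}^2)^2\le4nQ$. Proposition~\ref{P:entropy} gives $\Ent e^{\lambda Q}\le2\lambda^2\EE Qe^{\lambda Q}$, and by the Herbst argument
\begin{equation}\label{eq:Q}
 \log\EE e^{\lambda Q}\le\frac{\lambda v}{1-2\lambda}.
\end{equation}

Let $\psi(\lambda)=\log\EE e^{\lambda(S-\EE S)}$ and $H=\lambda\psi'-\psi=\Ent e^{\lambda S}/\EE e^{\lambda S}$. Let $\EE_\lambda$ be the expectation with density proportional to $e^{\lambda S}$. Apply Proposition~\ref{P:entropy} to $\lambda S$ with $\varepsilon=4\lambda$, and combine~\eqref{eq:Q} with the variational inequality $\lambda\EE_\lambda Q\le H+\log\EE e^{\lambda Q}$. This gives
\begin{equation}\label{eq:H}
 H\le\frac{\lambda^2}2e^{12\lambda}\EE_\lambda\Gamma,\qquad
 \EE_\lambda Q\le\frac H\lambda+\frac v{1-2\lambda}.
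\end{equation}
Since $e^{12\lambda}\le2$, the cruder bound in~\eqref{eq:Gamma} yields $H\le4\lambda H+\frac{76}9\lambda^2v$, so $H\le11\lambda^2v$. By~\eqref{eq:herbst} also $\psi\le11\lambda^2v$. Therefore
\[
 \EE_\lambda S-\EE S=\psi'\le22\lambda v,\qquad \EE_\lambda Q\le v+14\lambda v .
\]
As $S\le n$, both $2nS-S^2$ and $e^{\lambda S}$ are nondecreasing functions of $S$. Hence $\EE_\lambda(2nS-S^2)\ge\EE(2nS-S^2)$, and so
\[
 \tfrac1n\EE_\lambda S^2\le\tfrac1n\EE S^2+44\lambda v .
\]
The sharper bound in~\eqref{eq:Gamma} and Minkowski's inequality now give $\EE_\lambda\Gamma\le(1+58\lambda)w$. By~\eqref{eq:H}, $H\le\frac12\lambda^2e^{70\lambda}w$. Applying the Herbst argument once more,
\[
 \psi(\lambda)\le\frac{w\lambda}2\cdot\frac{e^{70\lambda}-1}{70}\le\frac{w\lambda^2}{2(1-35\lambda)},\qquad0<\lambda<\frac1{35}.
\]
Letting $\lambda\to0$ gives $\Var S\le w$. If $w>0$, Markov's inequality with $\lambda=t/(w+35t)$ gives the tail bound. If $w=0$, then $S$ is constant.
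\end{proof}

\section{Proof of Propositions~\ref{P:selectors} and~\ref{P:entropy}}\label{sec:proofs}
The first proof uses Marton's sequential coupling~\cite{Mar}. For related transport arguments for suprema of independent sums, see Samson~\cite{Sam}. From the same randomness we build a second sample, and we evaluate the sum of squares on it. This is where the function $T$ enters.

\begin{proof}[Proof of Proposition~\ref{P:selectors}]
We claim that for $p'\in\{p,1-p\}$, $s=p'+\delta\in[p',1]$ and $g\in[-1,1]$,
\begin{equation}\label{eq:onestep}
 \lambda g\delta-d(s\|p')\le bg^2T(s).
\end{equation}
We may assume $g,\delta>0$. Suppose $p'=p$ and put $u=\delta/(gT(s))$. Then $s$ is feasible in~\eqref{eq:Phi}, so
\[
 \lambda u-b\le\Phi(u)\le\frac{d(s\|p)}{g^2T(s)},
\]
which is~\eqref{eq:onestep}. The case $p'=1-p$ follows, because $T$ is nondecreasing and $d(1-p+\delta\|1-p)\ge d(p+\delta\|p)$. The latter is a consequence of the integral formula for $d$ and of the inequality $(1-p+y)(p-y)\le(p+y)(1-p-y)$ for $y\ge0$.

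Regard $Y$ as a function on $\{0,1\}^n$. Let $\nu$ have density proportional to $e^{\lambda Y}$ with respect to the law of $\xi$. Take independent variables $\omega_1,\dots,\omega_n$, uniform on $(0,1)$, and define successively
\[
 \xi_i=\ind{\omega_i\le\alpha},\qquad\eta_i=\ind{\omega_i\le q_i}.
\]
Here $q_i$ is the $\nu$-probability that the $i$-th coordinate is $1$ given that the preceding ones are $\eta_1,\dots,\eta_{i-1}$. Then $\eta$ has law $\nu$. Let $\hat x=\hat x(\eta)$ attain the supremum defining $Y(\eta)$. By the chain rule for relative entropy,
\begin{equation}\label{eq:chain}
 \log\EE e^{\lambda(Y-\EE Y)}
 =\lambda\EE\bigl(Y(\eta)-Y(\xi)\bigr)-\sum_i\EE d(q_i\|\alpha)
 \le\sum_i\EE\bigl[\lambda\hat x_i(\eta_i-\xi_i)-d(q_i\|\alpha)\bigr].
\end{equation}

Put $\delta_i=|q_i-\alpha|$ and
\[
 (\epsilon_i,s_i,\omega_i')=
 \begin{cases}(1,\,q_i,\,\omega_i)&\text{if }q_i\ge\alpha,\\(-1,\,1-q_i,\,1-\omega_i)&\text{if }q_i<\alpha,\end{cases}
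 \qquad\chi_i=\frac{\ind{\omega_i'\le s_i}}{s_i}.
\]
The variable $\omega_i'$ is uniform conditionally on $\omega_1,\dots,\omega_{i-1}$. Thus the $\omega_i'$ are independent and uniform, and $\EE[\chi_i\mid\eta_1,\dots,\eta_{i-1}]=1$. Almost surely, $\chi_i$ is a function of $\eta$ and $\eta_i-\xi_i=\epsilon_i\ind{s_i-\delta_i<\omega_i'\le s_i}$. Conditionally on $\eta$, the vector $\omega$ is uniform on a product of intervals. In particular, if $\chi_i>0$, then $\omega_i'$ is conditionally uniform on $(0,s_i)$. It follows that
\[
 \EE[\eta_i-\xi_i\mid\eta]=\epsilon_i\delta_i\chi_i .
\]
Moreover, $d(q_i\|\alpha)=d(s_i\|s_i-\delta_i)$ and $s_i-\delta_i\in\{p,1-p\}$. By~\eqref{eq:onestep}, the right-hand side of~\eqref{eq:chain} equals
\begin{equation}\label{eq:sum}
 \sum_i\EE\chi_i\bigl[\lambda\epsilon_i\hat x_i\delta_i-d(s_i\|s_i-\delta_i)\bigr]
 \le b\sum_i\EE\chi_iT(s_i)\hat x_i^2 .
\end{equation}

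In setting (C) the vector $\hat x$ is deterministic. The last sum is then $\alpha\sum_i\hat x_i^2\le v$, and we are done. In the remaining settings define
\[
 W_i=\sum_{k\ge1}\ind{\omega_i'\le\PP(\Pi\ge k)}\quad\text{in (A)},\qquad
 W_i=\ind{\omega_i'\le\alpha}\quad\text{in (B)}.
\]
These variables are independent with mean $\alpha$, Poisson in (A) and Bernoulli in (B). By the definition of $T$, $\EE[W_i\mid\eta]\ge\chi_iT(s_i)$. So the last sum in~\eqref{eq:sum} is at most $\EE\sup_{x\in\calX}\sum_iW_ix_i^2$.

In (A), the vector $W$ is distributed as the multiplicities in $J_1,\dots,J_K$, with $K$ an independent Poisson variable. In (B), the same holds for $I_1,\dots,I_K$, with $K$ binomial. In both cases $\EE K=m$ and $\Var K\le m$. Let $v_k$ be the expected supremum of the sum of squares over the first $k$ draws. Clearly $v_k\le v_m\le v$ for $k\le m$. For $k>m$, averaging over the $m$-element subsets of the draws gives $v_k\le\frac kmv_m$. Hence
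\[
 \EE\sup_{x\in\calX}\sum_iW_ix_i^2=\EE v_K\le\Bigl(1+\frac{\EE(K-m)_+}m\Bigr)v\le\Bigl(1+\frac1{2\sqrt m}\Bigr)v.\qedhere
\]
\end{proof}

The second proof follows the induction scheme of Lee--Yau~\cite{LY} and Gao--Quastel~\cite{GQ}. To keep the exact constant, we estimate the marginal entropies by testing against a Hoeffding statistic.

\begin{proof}[Proof of Proposition~\ref{P:entropy}]
The case $n=1$ is trivial, so let $n\ge2$. Put $F=e^g$, normalized so that $\EE F=1$, and let $D=\EE F\sum_{ij}(g-g_{ij})_+^2$. We first show that
\begin{equation}\label{eq:marginals}
 \sum_{k=1}^n\Ent\bigl(\EE[F\mid\sigma_k]\bigr)\le\frac{e^{3\varepsilon}}{4(n-1)}D .
\end{equation}
Exchanging two values of $\sigma$ changes $g$ by at most $\varepsilon$. Any two events $\{\sigma_k=l\}$ with the same $k$ are mapped onto each other by one such exchange. For events prescribing $(\sigma_i,\sigma_j)$, two exchanges suffice. Therefore
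\begin{equation}\label{eq:density}
 \EE[F\mid\sigma_k]\ge e^{-\varepsilon},\qquad\EE[F\mid\sigma_i,\sigma_j]\le e^{2\varepsilon}.
\end{equation}

Let $a_{kl}=\EE[F\mid\sigma_k=l]-1$, $f=\sum_ka_{k\sigma_k}$ and $A=\frac1n\sum_{kl}a_{kl}^2$. Since $h''(y)=1/(1+y)$, the first part of~\eqref{eq:density} shows that the left-hand side of~\eqref{eq:marginals} is
\begin{equation}\label{eq:A}
 \frac1n\sum_{kl}h(a_{kl})\le\frac{e^\varepsilon}2A .
\end{equation}
The rows and columns of $a$ sum to zero. Hence
\[
 \EE Ff=A,\qquad\EE f^2=\frac n{n-1}A,\qquad\sum_{ij}(f-f_{ij})=2nf .
\]
The last identity and the invariance under $\sigma\mapsto\sigma\circ\tau_{ij}$ give, for every $G\colon S_n\to\RR$,
\[
 2n\EE Gf=\sum_{ij}\EE(G-G_{ij})_+(f-f_{ij}).
\]
Take $G=F$, and use $(F-F_{ij})_+\le F(g-g_{ij})_+$ together with the Cauchy--Schwarz inequality. Then apply~\eqref{eq:density}, noting that $f-f_{ij}$ depends only on $(\sigma_i,\sigma_j)$. Finally, take $G=f$. This gives
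\[
 (2nA)^2\le D\sum_{ij}\EE F(f-f_{ij})_+^2\le De^{2\varepsilon}\sum_{ij}\EE(f-f_{ij})_+^2
 =De^{2\varepsilon}\frac{2n^2}{n-1}A .
\]
Thus $A\le e^{2\varepsilon}D/(2(n-1))$, and~\eqref{eq:marginals} follows from~\eqref{eq:A}.

For each $k$ we have $\Ent F=\EE\Ent(F\mid\sigma_k)+\Ent(\EE[F\mid\sigma_k])$. Apply the induction hypothesis conditionally on $\sigma_k$ and average over $k$. A pair $i\ne j$ avoids $n-2$ values of $k$, so
\[
 \Ent F\le\frac{e^{3\varepsilon}}{4(n-1)}\Bigl(\frac{n-2}n+\frac1n\Bigr)D=\frac{e^{3\varepsilon}}{4n}D.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{BM} R. Bardenet and O.-A. Maillard, \emph{Concentration inequalities for sampling without replacement}, Bernoulli \textbf{21} (2015), 1361--1385.
\bibitem{BL} S. Bobkov and M. Ledoux, \emph{Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution}, Probab. Theory Related Fields \textbf{107} (1997), 383--400.
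\bibitem{BT} S. Bobkov and P. Tetali, \emph{Modified logarithmic Sobolev inequalities in discrete settings}, J. Theoret. Probab. \textbf{19} (2006), 289--336.
\bibitem{Bou} O. Bousquet, \emph{A Bennett concentration inequality and its application to suprema of empirical processes}, C. R. Math. Acad. Sci. Paris \textbf{334} (2002), 495--500.
\bibitem{DS} P. Diaconis and M. Shahshahani, \emph{Generating a random permutation with random transpositions}, Z. Wahrsch. Verw. Gebiete \textbf{57} (1981), 159--179.
\bibitem{GQ} F. Gao and J. Quastel, \emph{Exponential decay of entropy in the random transposition and Bernoulli--Laplace models}, Ann. Appl. Probab. \textbf{13} (2003), 1591--1600.
\bibitem{Hoe51} W. Hoeffding, \emph{A combinatorial central limit theorem}, Ann. Math. Statist. \textbf{22} (1951), 558--566.
\bibitem{Hoe63} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.
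\bibitem{KR} T. Klein and E. Rio, \emph{Concentration around the mean for maxima of empirical processes}, Ann. Probab. \textbf{33} (2005), 1060--1077.
\bibitem{LY} T.-Y. Lee and H.-T. Yau, \emph{Logarithmic Sobolev inequality for some models of random walks}, Ann. Probab. \textbf{26} (1998), 1855--1873.
\bibitem{MS} G. Maillard and A. Saumard, \emph{Concentration of the bootstrap empirical process, with applications to statistical inference}, arXiv:2603.29415 (2026).
\bibitem{Mar} K. Marton, \emph{A measure concentration inequality for contracting Markov chains}, Geom. Funct. Anal. \textbf{6} (1996), 556--571.
\bibitem{Mas} P. Massart, \emph{About the constants in Talagrand's concentration inequalities for empirical processes}, Ann. Probab. \textbf{28} (2000), 863--884.
\bibitem{Pol} B. Polaczyk, \emph{Concentration bounds for sampling without replacement and Hoeffding statistics}, arXiv:2301.03096 (2023).
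\bibitem{Sam} P.-M. Samson, \emph{Infimum-convolution description of concentration properties of product probability measures, with applications}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{43} (2007), 321--338.
\bibitem{Ser} R. J. Serfling, \emph{Probability inequalities for the sum in sampling without replacement}, Ann. Statist. \textbf{2} (1974), 39--48.
\bibitem{Tal} M. Talagrand, \emph{New concentration inequalities in product spaces}, Invent. Math. \textbf{126} (1996), 505--563.
\bibitem{TBK} I. Tolstikhin, G. Blanchard and M. Kloft, \emph{Localized complexities for transductive learning}, Conference on Learning Theory, 2014.
\bibitem{Yang} Y. Yang, \emph{Even sharper bounds for transductive learning and its applications}, arXiv:2609.28459 (2026).
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{L:shape}}\label{app:shape}
In each setting $T$ is continuous and nondecreasing, and $p\le T\le\alpha$ on $[p,1]$. Let
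\begin{equation}\label{eq:phi}
 \varphi(s)=\frac{d(s\|p)}{(s-p)^2}=\int_0^1\frac{1-z}{y_z(1-y_z)}\,dz,\qquad y_z=p+z(s-p).
\end{equation}
The integral defines a convex function on $[p,1]$ with $\varphi(p)=1/(2\alpha(1-\alpha))$. Differentiation gives $\varphi'(1-p)=0$. So $\varphi$ decreases on $[p,1-p]$ and increases on $[1-p,1]$, cf.~\cite[Theorem 1]{Hoe63}. For $p<1/2$ its minimum is $\frac1{1-2p}\log\frac{1-p}p$.

(i) We obtain $\Phi_{\rm C}(u)=\alpha u^2\varphi(\min(p+\alpha u,1-p))$, which is the stated formula. Both pieces are convex, and their derivatives match because $\varphi'(1-p)=0$. Hence $\Lambda_{\rm C}=\Phi_{\rm C}$.

(iii) Letting $s\downarrow p$ in~\eqref{eq:Phi} gives $\Phi(u)\le u^2/(2c)$. On the other hand, every feasible $s$ satisfies $s-p\le\alpha u$ and $T(s)\ge T(p)$. Thus $\Phi\ge\frac{T(p)}\alpha\Lambda_{\rm C}$, and since the right-hand side is convex,
\[
 \frac{T(p)}\alpha\Lambda_{\rm C}(u)\le\Lambda(u)\le\frac{u^2}{2c}.
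\]
As $\Lambda_{\rm C}(u)\sim u^2/(2(1-\alpha))$, the first claim follows. For $\alpha\ge1/2$,
\[
 \frac\alpha{c_{\rm A}}=\sum_{k\ge1}\min\Bigl(1,\frac{\PP(\Pi\ge k)}{1-\alpha}\Bigr).
\]
We have $\PP(\Pi\ge k+1)\le\frac12\PP(\Pi\ge k)$ for $k\ge1$. So the sum differs by at most $2$ from the largest $k\ge0$ with $\PP(\Pi\ge k)\ge1-\alpha$. The asymptotics of $c_{\rm A}$ now follow from $-\log\PP(\Pi\ge k)\sim k\log k$, which holds uniformly in $\alpha\in[1/2,1]$.

(ii) If $T(p)=\alpha$, then $T=\alpha$ on $[p,1]$ and $\Lambda=\Lambda_{\rm C}$. If $T(p)<\alpha$, then $\Lambda\ne\Lambda_{\rm C}$ by (iii). In setting (A), $T(p)=\alpha$ means that $p\ge\PP(\Pi\ge1)=1-e^{-\alpha}$. Since always $\alpha\ge1-e^{-\alpha}$, this is equivalent to $\alpha\le e^{-\alpha}$. In setting (B), $T(p)=\alpha$ means that $\alpha\le1/2$.

Now let $\alpha\ge1/2$ in setting (B). For $s\in[p,\alpha]$ we have $y_z(1-y_z)\le s\alpha$ in~\eqref{eq:phi}, so $T(s)\varphi(s)\ge1/(2\alpha)$, with equality at $s=p$. For $s\ge\alpha$ we have $T(s)\varphi(s)\ge T(\alpha)\varphi(\alpha)$. Therefore $\Lambda_{\rm B}(u)=\Phi_{\rm B}(u)=u^2/(2\alpha)$.

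(iv) If $s$ is feasible in~\eqref{eq:Phi}, then $y_z\le T(s)(1+zu)$. Hence
\[
 u^2T(s)\varphi(s)\ge u^2\int_0^1\frac{1-z}{1+zu}\,dz=h(u),
\]
and $\Lambda\ge h$ because $h$ is convex. For fixed $u$ and small $\alpha$, parts (i) and (ii) give $\Lambda(u)=\alpha^{-1}d(\alpha(1+u)\|\alpha)$, which tends to $h(u)$.

\section{Proof of Lemma~\ref{L:selectors}}\label{app:selectors}
Let $K$ be binomial with parameters $(n,\alpha)$ and independent of $(I_k)$. Let $\zeta$ and $\xi$ be the indicator vectors of $\{I_1,\dots,I_m\}$ and $\{I_1,\dots,I_K\}$. Then $\xi$ has the required law and $Z=\sup_{x\in\calX}\langle x,\zeta\rangle$. Put
\[
 \Delta=\EE(K-m)_+=\EE(m-K)_+\le\tfrac12\sqrt N,\qquad\gamma=1-\frac\Delta N .
\]
Note that $\gamma>0$, since $N\ge1/2$. The conditional mean $\EE[\xi_i\mid\zeta]$ equals $1-\Delta/m$ if $\zeta_i=1$ and $\Delta/(n-m)$ otherwise. Equivalently,
\[
 \EE[\xi-(1-\gamma)\alpha\one\mid\zeta]=\gamma\zeta .
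\]
Thus $\gamma Z\le\EE[Y\mid\zeta]$, and Jensen's inequality gives the comparison of Laplace transforms.

To compare the means, let $\bar\zeta=\EE[\zeta\mid\xi]$. If $K\ge m$, then $\bar\zeta=\frac mK\xi$. If $K<m$, then $\one-\bar\zeta=\frac{n-m}{n-K}(\one-\xi)$. Consequently,
\[
 \xi-\bar\zeta=\frac{(K-m)_+}m\bar\zeta-\frac{(m-K)_+}{n-m}(\one-\bar\zeta),\qquad
 (1-\gamma)(\bar\zeta-\alpha\one)=\frac\Delta m\bar\zeta-\frac\Delta{n-m}(\one-\bar\zeta).
\]
These two vectors add up to $\xi-(1-\gamma)\alpha\one-\gamma\bar\zeta$. Write $\|y\|=\sup_{x\in\calX}|\langle x,y\rangle|$. The variable $K$ is a function of $\xi$ and is independent of $\zeta$, so Jensen's inequality yields
\[
 \EE Y\le\gamma\EE Z+2\Delta\Bigl(\frac{\EE\|\zeta\|}m+\frac{\EE\|\one-\zeta\|}{n-m}\Bigr).
\]
In every setting $\EE\Sigma^2\le v$, and in particular $\alpha\sum_ix_i^2\le v$ for all $x\in\calX$. By the Cauchy--Schwarz inequality, $\EE\|\zeta\|\le\sqrt{mv}$ and $\|\one-\zeta\|\le\sqrt{(n-m)v/\alpha}$. Each of the two fractions is therefore at most $\sqrt{v/N}$, and $\EE Y\le\gamma\EE Z+2\sqrt v$.

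\end{document}
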